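# A SHORT PROOF OF CONSISTENCY AND LOCAL POWER FOR HALF-SPACE DEPTH-BASED DISCREPANCY TESTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This article gives a short proof of the main results of Guha Niyogi and Dhar (2023), namely, the consistency and the asymptotic local power of Kolmogorov–Smirnov and Cramér–von Mises type tests built from half-space depth. Consistency follows from one finite-sample inequality and a direct geometric argument. The local power follows from a coupling and a two-sided bound, without Le Cam's lemmas, influence functions, or a functional limit theorem for depth. The original regularity conditions are shown to contradict one another, so we work under weaker conditions, which all elliptical densities satisfy. Three of the original conclusions then need correction. We prove the corrected versions and show why each correction is needed.

*Key words and phrases:* consistency; coupling; goodness-of-fit test; half-space depth; local power; two-sample test.

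## 1. Introduction

Multivariate observations have no natural order, and this makes classical distributional tests hard to extend. Half-space depth (Tukey, 1975) supplies a center-outward order, so one may compare distributions through their depth functions. This article concerns the large sample theory of such comparisons.

To fix notation, let $\mathcal X$ and $\mathcal Y$ be independent i.i.d. samples of sizes $n$ and $m$ from distributions $F$ and $G$ on $\mathbb R^d$, $d\ge1$. The goodness-of-fit problem is to test $F=F_0$ for a given $F_0$, and the two-sample problem is to test $F=G$. Guha Niyogi and Dhar (2023), hereafter GD, proposed depth-based Kolmogorov–Smirnov (KS) and Cramér–von Mises (CvM) statistics for both problems. Their main results are consistency (their Theorems 3–7) and the limiting power under local mixture alternatives (their Theorems 8 and 9).

For $d=1$, the depth determines the distribution. For $d>1$, this fails in general (Nagy, 2021), but it holds when the depth contours are smooth (Kong and Zuo, 2010) or when all floating bodies exist (Nagy, Schütt and Werner, 2019). GD rely on a characterization result quoted from Hassairi and Regaieg (2008), the limit theorem of Massé (2004) for the depth process, the von Mises expansion of Romanazzi (2001), and two lemmas of Le Cam.

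The closest work is the recent revision, Guha Niyogi and Dhar (2026). It takes account of Nagy's example and of the nonlinearity of depth, and it proves consistency under separation conditions. It obtains local power within the directional differentiation framework of Fang and Santos (2019), under an added condition on the depth map and a further condition for the two-sample CvM statistic.

Our contributions are the following. First, one inequality, valid for all distributions, gives uniform consistency of all four tests. Second, the required characterization property is proved directly. Third, the local limits are derived from pointwise convergence and a Lipschitz bound, so uniform differentiability of the depth map is neither assumed nor proved. No earlier theorem about depth is used in these proofs.

The relation to GD's statements needs care. No distribution satisfies both of their conditions (C1) and (C3), so their theorems, read literally, are vacuously true. We do not offer this as a proof. Instead, we weaken (C3) by exempting the points of depth $1/2$, where it cannot hold. All their conclusions are then proved, with three corrections:

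1. Pointwise consistency of the CvM tests needs a condition on the support (Example 1).
2. Uniform consistency of the CvM tests needs separation in $L_2$ rather than in $L_\infty$ (Example 2).
3. The mean of the limiting Gaussian process differs from the printed one (Remark 4).

We claim no priority for corrections that also appear in the 2026 revision.

Section 2 collects notation, and Section 3 defines the tests. Section 4 states the results, and Section 5 concludes. The counterexamples and all proofs are in the supplementary material that follows the references.

## 2. Some preliminaries

Let $\mathcal H$ be the class of closed half-spaces. For a unit vector $u$, put $H[x,u]=\{y:u^{\mathsf T}y\le u^{\mathsf T}x\}$. We write $\|g\|=\sup_{H\in\mathcal H}|g(H)|$ for functions on $\mathcal H$. For functions on $\mathbb R^d$, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_{2,\mu}$ is the $L_2(\mu)$ norm. Weak convergence is denoted by $\Rightarrow$. Outer integrals and probabilities are understood wherever measurability is in doubt.

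The half-space depth is
$$D_F(x)=\inf\{F(H):x\in H\in\mathcal H\}=\inf_uF(H[x,u]).$$
Taking an infimum does not increase uniform distances. Hence, as Donoho and Gasko (1992) observed,
$$\|D_P-D_Q\|_\infty\le\|P-Q\|.\tag{2.1}$$
A direction $u$ is *minimal* at $x$ if $F(H[x,u])=D_F(x)$. When it is unique, we write $H[x]$ for the corresponding half-space.

Suppose that every hyperplane is $F$-null. By dominated convergence, $F(H[x_k,u_k]\triangle H[x,u])\to0$ whenever $(x_k,u_k)\to(x,u)$. Since the sphere is compact, it follows that $D_F$ is continuous, that every point has a minimal direction, and that
$$\text{if }x_k\to x\text{ and }u_k\text{ is minimal at }x_k,\text{ then every limit point of }(u_k)\text{ is minimal at }x.\tag{2.2}$$

## 3. Data-depth discrepancy and associated statistical tests

Let $\widehat F_n$ and $\widehat G_m$ be the empirical distributions, with depths $D_{\mathcal X}$ and $D_{\mathcal Y}$. In the goodness-of-fit problem, put $N=n$. In the two-sample problem, put
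$$N=n+m,\qquad \widehat M=(n\widehat F_n+m\widehat G_m)/N,\qquad M=(nF+mG)/N,$$
and take all limits with $n/N\to\lambda\in(0,1)$.

GD's statistics are $T^{\rm KS}=S$ and $T^{\rm CvM}=S^2$, with $S$ given below. The last column defines the population counterpart $\Delta$ of $S$.

| Test | $S$ | $\Delta$ |
|---|---|---|
| Goodness-of-fit KS | $\sqrt N\lVert D_{\mathcal X}-D_{F_0}\rVert_\infty$ | $\sqrt N\lVert D_F-D_{F_0}\rVert_\infty$ |
| Goodness-of-fit CvM | $\sqrt N\lVert D_{\mathcal X}-D_{F_0}\rVert_{2,F_0}$ | $\sqrt N\lVert D_F-D_{F_0}\rVert_{2,F_0}$ |
| Two-sample KS | $\sqrt N\lVert D_{\mathcal X}-D_{\mathcal Y}\rVert_\infty$ | $\sqrt N\lVert D_F-D_G\rVert_\infty$ |
| Two-sample CvM | $\sqrt N\lVert D_{\mathcal X}-D_{\mathcal Y}\rVert_{2,\widehat M}$ | $\sqrt N\lVert D_F-D_G\rVert_{2,M}$ |

Each test rejects when $S>s$, where the constant $s$ gives asymptotic level $\alpha\in(0,1)$.

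## 4. Main results

### 4.1 Large sample statistical properties

We use two conditions on a distribution $F$.

- **(C1)** Every hyperplane is $F$-null.
- **(C3′)** The minimal direction at $x$ is unique whenever $0<D_F(x)<1/2$.

**Remark 1.** GD assume (C1) and a condition (C3), which demands uniqueness whenever $D_F(x)>0$. They also assume an equicontinuity condition (C2), and a condition (C4) of finite support or continuous density. We need neither of these. Condition (C3′) holds for all continuous univariate distributions and all elliptical densities. Together with (C1), it forces the maximal depth to be $1/2$, by Proposition 2(a) below.

The following textbook result holds because $\mathcal H$ is a Vapnik–Chervonenkis class.

**Proposition 1** (Dudley, 1978; van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14). *There is a constant $c_d$ such that $\mathbb E\|\widehat F_n-F\|\le c_d/\sqrt n$ for all $F$ and $n$. Moreover, $\sqrt n(\widehat F_n-F)\Rightarrow B$ in $\ell^\infty(\mathcal H)$. Here $B$ is a tight centered Gaussian process with covariance $F(H_1\cap H_2)-F(H_1)F(H_2)$, and its paths are continuous for the pseudometric $F(H_1\triangle H_2)$.*

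The next proposition contains all the geometry that we need.

**Proposition 2.** *Let $F$ satisfy (C1).*

*(a) The maximal depth is positive, and some point of maximal depth has more than one minimal direction. In particular, (C3) fails.*

*(b) If $F$ satisfies (C3′), then for every unit vector $u$ and every $a\in(0,1/2)$, there is a point $x$ with $F(H[x,u])=D_F(x)=a$.*

*(c) If $F$ satisfies (C3′), $G$ satisfies (C1), and $D_G=D_F$ on $\{D_F>0\}$, then $G=F$.*

**Remark 2.** Part (a) is a relative of the ray basis theorem (Rousseeuw and Ruts, 1999). Parts (b) and (c) are variants of results of Kong and Zuo (2010) and Nagy, Schütt and Werner (2019), from whom we take the idea of recovering the quantiles of projections. Uniqueness almost everywhere would not suffice in (c). Indeed, the two distributions of Nagy (2021) have equal depths and continuous densities, and their minimal directions are unique off finitely many hyperplanes.

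Theorems 1 and 2 give uniform and pointwise consistency, respectively.

**Theorem 1.** *For arbitrary distributions and each of the four tests,*
$$\mathbb E|S-\Delta|\le C,$$
*where $C=c_d$ in the goodness-of-fit problem and $C=1+c_d(\sqrt{N/n}+\sqrt{N/m})$ in the two-sample problem. Hence the power is at least $1-C/(\Delta-s)$ when $\Delta>s$. In particular, if $\Delta_N\to\infty$, the power tends to one uniformly over all alternatives with $\Delta\ge\Delta_N$.*

**Theorem 2.** *Suppose that the two distributions being compared are fixed, are different, and satisfy (C1).*

*(a) If either of them satisfies (C3′), the power of the KS test tends to one.*

*(b) If $F_0$ (in the two-sample problem, either $F$ or $G$) satisfies (C3′) and has convex support, the power of the CvM test tends to one.*

**Remark 3.** These results cover GD's Theorems 3–7, with the first two corrections of Section 1. Their Theorem 7 measures separation from $\widehat G_m$ instead of $G$, which by (2.1) changes $\Delta$ only by $O_P(1)$. Their Theorems 1 and 2, on discrepancy plots, need only $\|D_{\mathcal X}-D_F\|_\infty\to0$ in probability and its analogue for $\mathcal Y$. Both are immediate from (2.1) and Proposition 1.

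### 4.2 Asymptotic local power study

Fix distributions $F$ and $R$ and a constant $\gamma\ge0$. For $N\ge\gamma^2$, define
$$F_N=\Big(1-\frac{\gamma}{\sqrt N}\Big)F+\frac{\gamma}{\sqrt N}R.\tag{4.1}$$
In the goodness-of-fit problem, $F_0=F$ and $\mathcal X$ is drawn from $F_N$. In the two-sample problem, $\mathcal X$ is drawn from $F$ and $\mathcal Y$ from $F_N$. With $B$ as in Proposition 1 and $\nu=\gamma(R-F)$, put
$$W=B+\nu\quad\text{(goodness of fit)},\qquad W=\frac{B}{\sqrt{\lambda(1-\lambda)}}-\nu\quad\text{(two samples)}.$$
A *slab* is the region between two distinct parallel hyperplanes.

**Theorem 3.** *Let $F$ satisfy (C1) and (C3′) and give positive mass to every slab, and let $R\ll F$. Put $A=\{D_F<1/2\}$ and $\mathcal G(x)=W(H[x])$ for $x\in A$.*

*(a) We have $F(A)=1$, and in both problems, under (4.1),*
$$T^{\rm KS}\Rightarrow\sup_{x\in A}|\mathcal G(x)|=\|W\|,\qquad T^{\rm CvM}\Rightarrow\int_A\mathcal G^2\,dF.$$

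*(b) Both limits have continuous distribution functions and support $[0,\infty)$. Hence the power of each test converges to the probability that its limit exceeds the $(1-\alpha)$-quantile of the same limit at $\gamma=0$.*

*(c) If $\chi^2=\int(dR/dF-1)^2dF<\infty$, the alternatives are contiguous to the null hypothesis.*

**Remark 4.** GD's Theorems 8 and 9 assume positive continuous densities and $\int(dR/dF-1)^4dF<\infty$. These imply our conditions on slabs and on $R$. In the goodness-of-fit problem, $\mathcal G$ has mean and covariance
$$\gamma\{R(H[x])-D_F(x)\}\qquad\text{and}\qquad F(H[x_1]\cap H[x_2])-D_F(x_1)D_F(x_2).$$
In the two-sample problem, the mean changes sign and the covariance is divided by $\lambda(1-\lambda)$.

The covariances agree with those of GD. Their means are the constants $-\gamma\int D_F\,dR$ and $\gamma\sqrt{\lambda/(1-\lambda)}\int D_F\,dR$, which cannot be correct. If $R=F$, the null hypothesis holds and the limiting power is $\alpha$ for every $\gamma$, whereas those constants would give a power tending to one as $\gamma\to\infty$. The measure $dx$ in their Theorem 9 should also read $dF(x)$.

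## 5. Conclusion

The asymptotic theory of these tests rests on two facts. The depth is a Lipschitz function of the half-space probabilities, and, under the conditions of Theorem 3, every half-space of mass less than $1/2$ is minimal at some point. The first fact bounds the KS statistic from above, and the second shows that the bound is attained in the limit. In particular, the depth-based KS test has the same local power as the test based on the half-space statistic $\sqrt n\|\widehat F_n-F_0\|$ studied by Beran and Millar (1986).

# Supplementary Materials

## S1. Illustration of the corrections: Two counterexamples

This section is not used in the proofs. In both examples, all distributions satisfy (C1), (C3′) and (C4), the null distribution meets the conditions of Theorem 3, and $\Delta\to0$ for both CvM tests. Theorem 1 and Markov's inequality then bound the power by $(C+o(1))/s$. By Theorem 3(b), $s\to\infty$ as $\alpha\to0$. Hence, at small levels, the power does not tend to one.

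**Example 1 (a connected support is not enough).** In polar coordinates on $\mathbb R^2$, let $F_\varepsilon$, $0\le\varepsilon<1$, have the $C^1$ density proportional to
$$r^{-4}(1-r^{-2})^2(1+\varepsilon\cos8\theta)\,\mathbf 1\{r\ge1\}.$$
The perturbation is a classical null function of the exterior Radon transform (Perry, 1977).

The half-plane $\{r\cos(\theta-\varphi)\ge t\}$ has mass $\Psi(t)+\varepsilon\psi(t)\cos8\varphi$, where $\Psi$ and $\psi$ are $C^2$, $\Psi'<0$, $\Psi(0)=1/2$ and $\psi(0)=0$. For $t\ge1$, integration in $r$ expresses $\psi(t)$ as a linear combination of
$$\int_{-\pi/2}^{\pi/2}\cos^j\theta\,\cos8\theta\,d\theta=0,\qquad j=2,4,6.$$
Thus every half-plane at distance $t\ge1$ from the origin has mass $\Psi(t)$. If $|x|\ge1$, one half-plane through $x$ lies at distance $|x|$, and every other one strictly contains a half-plane at that distance. So the minimal direction at $x$ is unique, and $D_{F_\varepsilon}(x)=\Psi(|x|)$ for every $\varepsilon$. Therefore $\Delta=0$ when $F_\varepsilon$ is compared with $F_0$.

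It remains to check (C3′) inside the disc. The origin has depth $1/2$. At the point $(\rho,\theta)$ with $0<\rho<1$, the minimal directions correspond to the minimizers over $\beta\in[-\pi,\pi]$ of
$$\frac{\Psi(\rho\cos\beta)-1/2}{\rho}+\varepsilon\,\frac{\psi(\rho\cos\beta)}{\rho}\cos8(\theta+\beta).$$
The first term has derivative $|\Psi'(\rho\cos\beta)|\sin\beta$. So there are $c,\eta>0$, independent of $\rho$, such that its second derivative is at least $c$ on $[-\eta,\eta]$, and elsewhere it exceeds its value at $0$ by at least $c$. The second term is $O(\varepsilon)$ in $C^2$, uniformly in $\rho$ and $\theta$. The minimizer is therefore unique for all small $\varepsilon$.

**Example 2 (separation in $L_\infty$ is not enough).** Let $F_0$ be the standard normal distribution function on $\mathbb R$. Take a smooth $b\not\equiv0$ supported in $[0,1]$ with $|b'|\le1/5$, and put $\delta=N^{-2/5}$. Compare $F_0$ with the distribution function
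$$F_0(x)+\delta\,b\big((x+1)/\delta\big),$$
which has a positive continuous density. The two depths differ by exactly $\delta\,b((x+1)/\delta)$. So $\sqrt N$ times their supremum distance is of order $N^{1/10}\to\infty$. For both CvM tests, however, $\Delta^2=O(N\delta^3)\to0$.

## S2. Technical details

**Proof of Proposition 2.** Write $D=D_F$. For $a>0$, the set $K_a=\{D\ge a\}$ is compact, because $D$ is continuous and $D(x)\le F\{y:|y|\ge|x|\}$.

Suppose that $v$ is the only minimal direction at $x$, and let $v^{\mathsf T}w>0$. By (2.2), for small $\varepsilon>0$, any minimal direction $v'$ at $x+\varepsilon w$ satisfies $v'^{\mathsf T}w>0$. Hence
$$D(x)\le F(H[x,v'])\le F(H[x+\varepsilon w,v'])=D(x+\varepsilon w).\tag{S.1}$$

(a) Condition $F$ on a ball of positive mass and take the mean. Every closed half-space containing this point has positive mass, so its depth, being an attained minimum, is positive. Thus $D$ attains a positive maximum on a compact set.

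Suppose that every deepest point has a unique minimal direction, and let $v$ be one such direction. Among the deepest points at which $v$ is minimal, which form a compact set, choose $x$ maximizing $v^{\mathsf T}x$. With $w=v$, equality holds throughout (S.1). So $v'$ is minimal at $x$, and $v'=v$. Then $x+\varepsilon v$ contradicts the choice of $x$.

(b) By (a) and (C3′), the maximal depth is $1/2$, so $K_a$ is nonempty. Let $x$ minimize $u^{\mathsf T}x$ over $K_a$. It is a boundary point, so $D(x)=a$, and its minimal direction $v$ is unique. If $v\ne u$, then $w=v-u$ satisfies $v^{\mathsf T}w>0>u^{\mathsf T}w$. By (S.1), $x+\varepsilon w\in K_a$, which contradicts the choice of $x$. Hence $v=u$.

(c) Let $x(a,u)$ be the point given by (b). If $H$ has outer normal $u$ and $0<a<\min\{F(H),1/2\}$, then $H$ contains $x(a,u)$, so $G(H)\ge a$. Therefore
$$G(H)\ge\min\{F(H),1/2\}\qquad\text{for all }H\in\mathcal H.$$
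Now let $v$ be minimal for $G$ at $x=x(a,u)$. Then $G(H[x,v])=a$, so the display gives $F(H[x,v])\le a$, and (C3′) gives $v=u$. Thus $G(H[x,u])=F(H[x,u])=a$.

Apply this to both $u$ and $-u$. The distribution functions of $u^{\mathsf T}y$ under $F$ and $G$ then take each value in $(0,1)\setminus\{1/2\}$ at a common point, so by monotonicity they coincide. A distribution is determined by its one-dimensional projections (the Cramér–Wold theorem), and hence $F=G$. $\square$

**Proof of Theorem 1.** Every norm in the table is at most $\|\cdot\|_\infty$. By (2.1) and Proposition 1, replacing $D_{\mathcal X}$ by $D_F$ changes $S$ by at most $c_d\sqrt{N/n}$ in mean absolute value. Replacing $D_{\mathcal Y}$ by $D_G$ costs at most $c_d\sqrt{N/m}$.

These replacements turn $S$ into $\Delta$, except for the two-sample CvM test. There they give $\sqrt\xi$, where $\xi$ is the sum of $(D_F-D_G)^2$ over the pooled observations. The summands are independent and lie in $[0,1]$, so $\operatorname{Var}\xi\le\mathbb E\xi=\Delta^2$. If $\Delta=0$, then $\xi=0$ almost surely. Otherwise,
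$$\mathbb E|\sqrt\xi-\Delta|\le\mathbb E|\xi-\Delta^2|/\Delta\le1.$$
The bound on the power is Markov's inequality. $\square$

**Proof of Theorem 2.** Let $P$ be the distribution on which the extra conditions are imposed, and let $Q$ be the other one. By Proposition 2(c), there is a point $x$ with $D_P(x)>0$ and $D_P(x)\ne D_Q(x)$. So $\Delta\to\infty$ for the KS tests.

If the support of $P$ is convex, it contains $x$, since otherwise a $P$-null half-space would contain $x$. The depths are continuous, so $\|D_P-D_Q\|_{2,P}>0$. In the two-sample problem, we also have $M\ge\{\min(n,m)/N\}P$. Thus $\Delta\to\infty$ for the CvM tests, and Theorem 1 completes the proof. $\square$

**Proof of Theorem 3.** (a) Let $\mathcal C$ be the space of bounded functions $g$ on $\mathcal H$ that are continuous for $F(H_1\triangle H_2)$ and odd, meaning that $g(H[x,-u])=-g(H[x,u])$. By (C1) and $R\ll F$, it contains $\nu$ and almost every path of $B$.

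*Step 1: Coupling.* We use the usual representation of a contaminated sample. Let $k$ be the size of the sample from $F_N$. Draw $k$ points from $F$, and replace each one, independently with probability $\gamma/\sqrt N$, by a fresh draw from $R$. Let $\widehat P$ and $\widehat P'$ be the empirical distributions before and after, and let $\kappa$ be the number of replacements. Condition on their positions, and apply Proposition 1 to the $\kappa$ removed points and to the $\kappa$ inserted points. This gives
$$\mathbb E\Big\|\sqrt N(\widehat P'-\widehat P)-\frac{\sqrt N\kappa}{k}(R-F)\Big\|\le\frac{2c_d\sqrt N}{k}\,\mathbb E\sqrt\kappa=O(N^{-1/4}).$$
Since $\sqrt N\kappa/k\to\gamma$ in probability, $\sqrt N(\widehat P'-\widehat P)\to\nu$ in probability.

Put $U_N=\sqrt N(\widehat F_n-F)$. Put $V_N=0$ in the goodness-of-fit problem and $V_N=\sqrt N(\widehat G_m-F)$ in the two-sample problem. By Proposition 1 and Slutsky's lemma, $(U_N,V_N)\Rightarrow(U,V)$, where the limit is, respectively,
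$$(B+\nu,\,0)\qquad\text{or}\qquad\big(B_1/\sqrt\lambda,\ B_2/\sqrt{1-\lambda}+\nu\big),$$
with $B_1,B_2$ independent copies of $B$. In both cases, $U-V$ has the law of $W$.

*Step 2: The limit at one point.* For bounded $g$, define
$$J_Ng(x)=\inf_{H\ni x}\big\{\sqrt N\,[F(H)-D_F(x)]+g(H)\big\}.\tag{S.2}$$
Then $J_N(\sqrt N(P-F))=\sqrt N(D_P-D_F)$ for every distribution $P$, and
$$\|J_Ng-J_Ng'\|_\infty\le\|g-g'\|.\tag{S.3}$$
Thus $S=\Lambda_N(U_N,V_N)$, where $\Lambda_N(g,g')$ is the norm of $J_Ng-J_Ng'$ used by the test. For $g\in\mathcal C$, the function $J_Ng$ is Borel, since every half-space is a pointwise limit of half-spaces with rational coefficients.

We claim that, if $g\in\mathcal C$ and the minimal direction at $x$ is unique, then
$$J_Ng(x)\to g(H[x]).\tag{S.4}$$
This is the envelope argument of Danskin (1966), and the limit is the one found for depth by Massé (2004). Taking $H=H[x]$ gives $J_Ng(x)\le g(H[x])$. Conversely, let $H_N\ni x$, with outer normal $u_N$, attain the infimum to within $1/N$. Since $g$ is bounded and $H[x,u_N]\subset H_N$,
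$$D_F(x)\le F(H[x,u_N])\le F(H_N)\to D_F(x).$$
So $u_N$ tends to the minimal direction, and $F(H_N\triangle H[x])\to0$. The bracket in (S.2) is nonnegative, so $J_Ng(x)\ge g(H_N)-1/N\to g(H[x])$.

*Step 3: The limit at fixed $g,g'\in\mathcal C$.* By the slab condition, $D_F>0$ everywhere, so (S.4) holds on $A$. Off $A$, we have $F(H[x,e_1])=1/2$, where $e_1$ is the first coordinate vector. This confines $x$ to one hyperplane, so $F(A)=1$.

By Proposition 2(b) and the slab condition, every half-space of mass less than $1/2$ equals $H[x]$ for some $x\in A$. The function $h=g-g'$ is odd and continuous, so $\sup_{x\in A}|h(H[x])|=\|h\|$. For the KS tests, (S.4) and (S.3) now give
$$\|h\|=\sup_{x\in A}|h(H[x])|\le\liminf\Lambda_N(g,g')\le\limsup\Lambda_N(g,g')\le\|h\|.$$

For the CvM tests, the functions $f_N=(J_Ng-J_Ng')^2$ are nonrandom and uniformly bounded. By (S.4) and dominated convergence,
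$$\int f_N\,dF\to\int_Ah(H[x])^2\,dF(x).$$
In the two-sample problem, $\int f_N\,d\widehat M$ has mean $\int f_N\,dF+O(N^{-1/2})$ and variance $O(N^{-1})$, so it has the same limit in probability.

In every case, therefore, $\Lambda_N(g,g')\to\Lambda(g,g')$ in probability, where $\Lambda(g,g')$ is $\|h\|$ or $\|h(H[\cdot])\|_{2,F}$.

*Step 4: Random arguments.* We finish with a standard covering argument. For the norm $\|g\|+\|g'\|$, both $\Lambda$ and every realization of $\Lambda_N$ are 1-Lipschitz. By tightness, some finite union of open $\varepsilon$-balls with centers $z_j\in\mathcal C^2$ contains $(U,V)$ with probability greater than $1-\varepsilon$. By the portmanteau theorem, the same holds for $(U_N,V_N)$ when $N$ is large. On that event,
$$|S-\Lambda(U_N,V_N)|\le2\varepsilon+\max_j|\Lambda_N(z_j)-\Lambda(z_j)|=2\varepsilon+o_P(1).$$
Since $\varepsilon$ is arbitrary, $S=\Lambda(U_N,V_N)+o_P(1)\Rightarrow\Lambda(U,V)$. This proves (a).

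(b) A centered Gaussian measure on a separable Banach space is log-concave, and its support is the closure of its Cameron–Martin space (Bogachev, 1998, Sections 3.6 and 4.2). For $B$, that space consists of the maps $H\mapsto\int_Hq\,dF$ with $q\in L_2(F)$ and $\int q\,dF=0$. Its closure contains $\nu$, because $L_2(F)$ is dense in $L_1(F)$. So the support of $W$ is a linear space.

The limit of $S$ is $p(W)$ for a continuous seminorm $p$. Fix $x_0\in A$ in the support of $F$. By (2.2), $\mathcal G$ is continuous on the open set $A$, so $p(W)=0$ forces $\mathcal G(x_0)=0$. This has probability zero, since $\mathcal G(x_0)$ has positive variance. Hence $p(W)$ has no atom at $0$ and has support $[0,\infty)$. Its distribution function is positive and log-concave on $(0,\infty)$, and is therefore continuous there.

(c) Under the null hypothesis, the likelihood ratio has second moment $(1+\gamma^2\chi^2/N)^k\le e^{\gamma^2\chi^2}$. By the Cauchy–Schwarz inequality, an event of null probability $\pi_N$ has probability at most $(e^{\gamma^2\chi^2}\pi_N)^{1/2}$ under (4.1). This proves contiguity. $\square$

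**Remark 5.** For the CvM statistics, the argument needs no condition on $F$. The bracket in (S.2) is nonnegative, so $J_Ng$ always increases to a bounded limit $Jg$. Drop oddness from the definition of $\mathcal C$, and use this limit in place of (S.4). For every $F$ and every $R\ll F$, the same steps give
$$T^{\rm CvM}\Rightarrow\int(JU-JV)^2\,dF.$$
By (S.4), this limit has the law of $\int W(H[x])^2\,dF(x)$ whenever (C1) holds and the minimal direction is unique $F$-almost everywhere.
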